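# Log-Precision Hard-Attention Graph Transformers Cannot Realize Courcelle's Theorem in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs of bounded treewidth, classical algorithms decide every property of *monadic second-order logic* (MSO) and construct balanced tree decompositions in linear time. Graph transformers were recently shown to solve both tasks in $O(n^3\log n)$ time. We prove unconditionally that neither bound can be improved to $O(n)$. We consider bidirectional transformers with average-hard attention, $O(\log n)$-bit fixed-point values, and pairwise scores and masks, which see the graph only through node and edge tokens. Time is charged for every token in every layer and for the attended pairs. Finding those pairs and evaluating the MLPs are free. In this model, deciding connectivity at treewidth two takes $\Omega(n\,\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function. So does computing a balanced, bounded-width tree decomposition of a cycle. Hence both tasks need unbounded depth if the dimension and the number of heads are constant and each layer has $O(n)$ tokens and attended pairs.

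## 1 Introduction

Courcelle's theorem decides any fixed MSO property of bounded-treewidth graphs in linear time (Courcelle, 1990). The tree decomposition it needs can be found and balanced in linear time as well (Bodlaender, 1996; Bodlaender & Hagerup, 1998). Anonymous (2027) transfers these results to graph transformers with average-hard attention and logarithmic precision. That construction takes $O(n^3\log n)$ time from node and edge tokens, and its authors ask whether their size bounds are tight. They also suggest that constant depth may be especially powerful on sparse graphs.

We ask whether some transformer of this kind recovers the linear running time. Such a transformer would have constant depth, but it would not be local. Each token could look up any other by content, groups of any size could be averaged, and the groups could change with the input. We show that these abilities do not suffice, even for one MSO sentence on disjoint unions of cycles.

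**Main contributions.** Our results hold for the model of Section 3 and the time measure of Definition 4.1, with no decomposition or other precomputed structure in the input.

- Deciding connectivity at treewidth two takes $\Omega(n\,\alpha(n))$ time. The same holds for Hamiltonicity and $K_3$-minor inclusion, and for planarity at treewidth four.
- Computing a balanced, bounded-width tree decomposition takes $\Omega(n\,\alpha(n))$ time, even on cycles.
- With $O(n)$ tokens, constant dimension and constantly many heads, both tasks need $\Omega(\alpha(n))$ layers of lookups, exact-match averages and neighborhood averages.

To our knowledge, this is the first unconditional superconstant depth bound for connectivity that allows bidirectional lookups together with averages over arbitrarily large, input-dependent groups.

**Structure of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the theorems with proof sketches, Section 5 derives consequences, and Section 6 lists limitations. Full proofs are in Appendix A.

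## 2 Related work

**Conditional bounds.** Constant-depth average-hard-attention transformers can be simulated in $\mathrm{TC}^0$ (Merrill et al., 2022), which rules out connectivity only under an unproved separation. Sanford et al. (2024) obtain a logarithmic depth bound from the one-versus-two-cycles conjecture. That conditional bound also applies to exact-match attention (Liu et al., 2025).

**Unconditional bounds.** The bounds for unique hard attention (Hahn, 2020; Hao et al., 2022) exclude averaging. Chen et al. (2024) treat multi-layer decoders through their causal mask, and show that polynomial width bounds for encoders would imply new circuit lower bounds. Ding (2026) treats bidirectional top-$k$ attention with $L$ layers when $k^{L-1}$ is below roughly $n$. This range excludes even one token that averages the whole input. Saha et al. (2026) bound the cost of evaluating a transformer, whereas we bound the cost of every transformer for a fixed task.

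**Techniques we build on.** Separating small fan-ins from large ones comes from lower bounds for superconcentrators (Dolev et al., 1983; Pudlák, 1994). Related wire bounds for circuits with modular gates are due to Koucký et al. (2005) and Chattopadhyay et al. (2006). Those circuits have fixed wires, while ours depend on the input. To handle this, we approximate pairwise constraints by low-degree functions. That step is a large-alphabet analogue of Sherstov's (2018) approximation of bounded-width CNFs and uses a polynomial of Buhrman et al. (1999).

## 3 Preliminaries

**Transformers.** A transformer for size parameter $n$ has $N\ge n$ tokens, $L\ge1$ layers, $H\ge1$ heads per layer, and embedding dimension $d$. It may depend on $n$ arbitrarily. Its input consists of one token per vertex, one token per edge naming the two endpoints, and any fixed padding. We may assume that the edges are listed lexicographically.

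States have finite precision. An *item* is a pair of a position and a state. An initial state is any function of the position and its input token.

A head assigns to each item $a$ a query $q(a)$, and to each item $b$ a score $s(q(a),b)\in\mathbb R\cup\{-\infty\}$. The item $a$ attends to the items of maximum score, or to none if all scores are $-\infty$, and receives the average of their value vectors. Up to a common scale, value vectors lie in $\mathbb Z^d$ and have entries of absolute value at most $n^\kappa$, for a fixed positive integer $\kappa$. The next state is any function of $a$ and its $H$ averages. A decision is read from a designated token.

This includes inner-product scores, positional encodings, residual connections and arbitrary MLPs. It also includes every mask whose entries depend on the two items concerned. Some such restriction is necessary, since a mask computed from the whole graph could encode the answer.

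**Graph theory.** A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge lies in a bag, and the nodes containing any given vertex form a nonempty subtree. Its *width* is the largest bag size minus one. It is *balanced* if the tree has depth $O(\log n)$. A transformer *outputs* a decomposition if each final item specifies at most one bag and every bag is specified. We do not require the tree edges.

**The inverse Ackermann function.** Let $A_1(x)=2^x$. Let $A_{j+1}(x)$ be the result of applying $A_j$ to $x$ a total of $x$ times. Put $\alpha(n)=\min\{j:A_j(j)\ge n\}$. Logarithms are binary.

## 4 Transformers need superlinear time

### 4.1 Expressing monadic second-order logic

**Definition 4.1 (Time).** The *cost* of a head on an input is the sum, over its distinct queries, of the number of items attended to. The *time* of the transformer is $LN(d+H)$ plus the costs of all heads in all layers.

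Anonymous (2027, Theorem A.4) likewise charges $O(n\log n)$ time for $O(\log n)$ sparse layers. Our measure favors the transformer: maximizers are found for free, and identical queries are charged once.

**Theorem 4.2.** *Fix $\kappa$. Every transformer as in Section 3 that decides connectivity of 2-regular graphs on $3n$ vertices takes $\Omega(n\,\alpha(n))$ time on some cycle.*

*Proof sketch.* We encode a permutation by a graph that is connected exactly when the permutation is cyclic. In linear time, some long range of attention-set sizes is rarely used. Larger sets are few, so we record their sums. Smaller sets spread information slowly, so many entries of the permutation affect disjoint sets of tokens.

The output is unchanged if we rearrange these entries while preserving some additive equations and avoiding some forbidden pairs. Hadamard's determinant inequality shows that additive equations say little about the sign of a permutation. Polynomial approximation extends this to the forbidden pairs. Some accepted permutation therefore has the wrong sign to be cyclic. See Section A.6. □

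### 4.2 Constructing tree decompositions

**Theorem 4.3.** *Fix $\kappa$ and $k$. Suppose a transformer as in Section 3 outputs, for every cycle on $3n$ vertices, a tree decomposition of width at most $k$ whose tree has diameter at most $n^{1/3}$. Then it takes $\Omega(n\,\alpha(n))$ time on some cycle.*

This covers the balanced decompositions computed by Anonymous (2027, Theorem 4.4).

*Proof sketch.* A shallow decomposition has bags that bridge most short stretches of the cycle. We delete one edge from many of these stretches, chosen so that the bridging bags can be recovered from the remaining edges and a short record. The bags reveal more about the order of the pieces than the record can hold. See Section A.7. □

## 5 Implications for graph representation learning

The bound applies to four of the six example properties in Anonymous (2027, Corollary 5.2).

**Corollary 5.1.** *In the model of Section 3, connectivity, Hamiltonicity and $K_3$-minor inclusion each need $\Omega(n\,\alpha(n))$ time on graphs of treewidth at most two. So does planarity on graphs of treewidth at most four.*

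This is proved in Section A.6.

**Consequences for depth.** An *exact-match* head averages the tokens whose key equals the query. Such heads can count degrees, pool over the whole graph, or pool over clusters computed in earlier layers.

**Corollary 5.2.** *In the model of Section 3, let $N=O(n)$ and $d,H=O(1)$. Suppose every head has cost $O(n)$ on cycles. Then the tasks of Theorems 4.2 and 4.3 need $\Omega(\alpha(n))$ layers. The cost condition holds for exact-match heads, heads attending to $O(1)$ tokens per query, and heads restricted to incident node and edge tokens.*

*Proof.* The time on cycles is $O(Ln)$. Distinct queries of an exact-match head attend to disjoint sets, so its cost is at most $N$. The other two kinds of head have $O(n)$ attended pairs. □

## 6 Discussion & Conclusion

Graph transformers inherit the expressive power of Courcelle's theorem, but in the model studied here they cannot inherit its running time.

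**Limitations.** The function $\alpha$ grows extremely slowly, so the result has no force at practical sizes. We do not claim tightness: on our connectivity instances, pointer jumping takes $O(n\log n)$ time. We prove nothing for inputs that already contain a decomposition.

We also obtain no depth bound for dense attention. The proof of Theorem 4.2 rests on the sign of a permutation, and two dense layers of our model compute the sign by counting inversions.

**Future work.** It remains open whether $\Omega(n\log n)$ time is necessary. Another question is whether 2-colorability needs superlinear time.

## AI use and reproducibility statement

This paper and its proofs were produced by an AI system and have not been independently verified. Apart from textbook facts, the only external result used in the proofs is Fact A.5.

## A Appendix

### A.1 Inputs and a normal form

A permutation $\pi$ of $[n]$ is *cyclic* if it has exactly one cycle. Let $G_\pi$ have vertex set $[3n]$ and edges
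$$\{u,n+u\},\qquad \{n+u,2n+u\},\qquad \{u,2n+\pi(u)\}\qquad(u\in[n]).$$
This graph is simple and 2-regular, and it is connected exactly when $\pi$ is cyclic. In lexicographic order, the third edge of each $u$ has a fixed position, and no other token depends on $\pi$.

**Definition A.1.** A *$C$-machine* has $N\le Cn$ positions, a finite state set, and $K\le C$ steps. A *configuration* has one item per position. The initial state at a position is either fixed or a function of one value $\pi(u)$, where $u$ is determined by the position.

In each step, every item $a$ of the configuration $X$ reads a set $\mathrm{Rd}(a,X)\subseteq X$ and is replaced by an item $\mathrm{Next}(a,X)$ at the same position. There are two kinds of step.

- *Selection.* The item $a$ reads the first element of $X$ in a linear order $\prec_a$ on all items. Its successor is a function of $a$ and that element.
- *Summation.* The item $a$ reads $X\cap S_a$, for a set of items $S_a$. Its successor is $g\big(a,\sum_{b\in X\cap S_a}v(b)\big)$, where the $v(b)$ are integers with $|v(b)|\le n^C$.

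These rules may depend on the step. They define $\mathrm{Rd}(a,X)$ and $\mathrm{Next}(a,X)$ for every set of items $X$ containing $a$. On every cyclic input, the summation steps must make at most $Cn$ reads in total.

**Lemma A.2.** *Let $n\ge3$ and $c\le n$. If a transformer takes time at most $cn$ on $G_\pi$ for all cyclic $\pi$, then a $(\kappa+4)c$-machine computes its final states on all $G_\pi$.*

*Proof.* Definition 4.1 gives $N\le cn$ and $L(d+H)\le c$. Each item keeps its transformer state throughout a layer, and we simulate each head in four steps.

1. Each item selects its *leader*, the item of least position with the same query.
2. Each item selects an item of maximum score and stores that score.
3. Each leader with a finite stored score sums the pairs $(1,\text{value vector})$ over the items attaining it. Other items read nothing.
4. Each item selects its leader and copies the result.

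The layer update is applied at the end of the last head. There are $4LH\le4c$ steps, and the reads in step 3 equal the cost of the head. We pack the $d+1\le c$ coordinates into one integer, using signed digits in base $2Nn^\kappa+1\le n^{\kappa+3}$. The coordinate sums can then be recovered from the integer sum. □

A $C$-machine is also a $C'$-machine for $C'\ge C$. From now on, fix a $C$-machine and assume that
$$C\text{ exceeds a large absolute constant},\qquad t=C^3,\qquad \alpha(n)>C+3.$$
Then
$$n>A_{C+3}(C+3)\ge A_{C+2}(2^{C+3})\ge A_{C+2}(t^4)\ge 2^{A_{C+1}(t^4)}.\tag{1}$$
We show that the machine solves neither task, provided $C>k$ in the second case. Both theorems then follow from Lemma A.2 with $C=\alpha(n)-4$ and $c=\lfloor C/(\kappa+4)\rfloor$.

### A.2 Finding a rarely used range of sizes

**Lemma A.3.** *Let $w_1,\dots,w_K$ be nonnegative weights on the positive integers, each of total weight at most $Cn$. For every integer $T_0\ge\max(C,100)$ there are integers $r_\ell\ge T_{\ell-1}$ and $T_\ell=r_\ell^3$, for $1\le\ell\le K$, such that $R=T_K^8$ satisfies*
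$$R\le A_{K+1}(T_0^4)\qquad\text{and}\qquad w_\ell\big((r_\ell,R]\big)\le n/T_{\ell-1}^2\quad\text{for all }\ell.$$

*Proof.* We use induction on $K$. For $K=0$ the claim is $T_0^8\le2^{T_0^4}$.

For $K\ge1$, put $x_0=T_0$ and $x_{j+1}=A_K(A_K(x_j))$. Some interval $(x_j,x_{j+1}]$ with $0\le j<T_0^3$ has $w_1$-weight at most $Cn/T_0^3\le n/T_0^2$. Set $r_1=x_j$, and apply the induction hypothesis to $w_2,\dots,w_K$ with starting value $r_1^3$. Since $r_1^{12}\le2^{r_1}$ for $r_1\ge100$,
$$R\le A_K(r_1^{12})\le A_K(A_K(r_1))=x_{j+1}.$$
This gives the bound for $w_1$. Finally, $x_{j+1}$ arises from $T_0$ by at most $2T_0^3$ applications of $A_K$, so it is at most $A_{K+1}(T_0^4)$. □

Fix a cyclic $\pi$. For a summation step $\ell$, let $w_\ell(s)$ be $s$ times the number of items that read exactly $s$ items. For a selection step, let $w_\ell=0$. Apply Lemma A.3 with $T_0=t$, and write $T=T_K$ and $D=T^4$. We call $D$ the *scale* of $\pi$. By (1),
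$$T\ge t,\qquad D=T^4,\qquad R=D^2\le\log n.\tag{2}$$

In step $\ell$, an item is *light* if it reads at most $r_\ell$ items, *heavy* if it reads more than $R$, and *medium* otherwise. All items in selection steps are light. Let $\mathcal H(\pi)$ be the set of pairs (step, position) of heavy items. Then $|\mathcal H(\pi)|\le Cn/R$.

### A.3 Isolating input entries

Assign a set $J(a)\subseteq[n]$ to every item at every time of the run on $\pi$. Initially, $J(a)=\{u\}$ if its position depends on $\pi(u)$, and $J(a)=\emptyset$ otherwise. The successor of a light item $a$ receives the union of $J(a)$ and the sets $J(b)$ of the items it reads. The successor of a medium or heavy item receives $\emptyset$. By induction, sets after step $\ell$ have size at most $(1+r_\ell)T_{\ell-1}\le T_\ell$.

Call an index *bad* if it lies in $J(a)$ for a medium or heavy item $a$, or in $J(b)$ for an item $b$ read by a medium item. The number of bad indices is at most
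$$\sum_\ell 2T_{\ell-1}\cdot\frac{n}{T_{\ell-1}^2}+T\cdot\frac{Cn}{R}\le\frac{5n}{t}.\tag{3}$$

Two distinct indices $u,u'$ are *linked* in either of the following cases.

1. Both lie in one set $J(a)$.
2. In a selection step, some $a$ reads an item $b$ with $u\in J(b)\setminus J(a)$, and $u'\in J(b')$. Here $b'$ is the $\prec_a$-first item of the configuration with $u\notin J(b')$. It exists because $u\notin J(a)$.

The number of linked pairs is at most
$$2KNT^2\le nT^3.\tag{4}$$

A set $F\subseteq[n]$ is *isolated for $\pi$* if it contains no bad index and no linked pair. An index $u\in F$ then *owns* the items $a$ with $u\in J(a)$. Every item has at most one owner.

### A.4 Splitting the computation

A *frame* $(F,\rho,\mathcal H)$ consists of a set $F\subseteq[n]$, an injection $\rho:[n]\setminus F\to[n]$, and a set $\mathcal H$ of pairs (summation step, position). Items at these pairs are *marked*. Let $\Omega$ be the set of permutations extending $\rho$.

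The *split run* of $\sigma\in\Omega$ maintains a set of items $B$ and a table of sets $Y(u,y)$, for $u\in F$ and $y\in[n]$. Initially, $Y(u,y)$ contains the items that depend on $\sigma(u)$, evaluated at $\sigma(u)=y$. The set $B$ contains the initial items at all other positions, which are determined by $\rho$.

In each step, define
$$Z(u,y)=Y(u,y)\ \cup\ \{a\in B\text{ unmarked}:\ \mathrm{Rd}(a,B\cup Y(u,y))\text{ meets }Y(u,y)\}.$$
Write $Y_u=Y(u,\sigma(u))$ and $Z_u=Z(u,\sigma(u))$. The *record* of the step has one entry for each $a\in B$:
$$\tau_a=\begin{cases}\sum_{u\in F}\mathbf 1[a\in Z_u]&\text{if $a$ is unmarked},\\[2pt] \sum_{u\in F}\sum_{b\in Y_u\cap S_a}v(b)&\text{if $a$ is marked}.\end{cases}$$
The new $Y(u,y)$ is $\{\mathrm{Next}(a,B\cup Y(u,y)):a\in Z(u,y)\}$. The new $B$ consists of

- $\mathrm{Next}(a,B)$ for every unmarked $a\in B$ with $\tau_a=0$, and
- $g\big(a,\tau_a+\sum_{b\in B\cap S_a}v(b)\big)$ for every marked $a\in B$.

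The *transcript* $\tau$ is the sequence of records. Together with the frame, it determines $B$ and the whole table at every time.

For $u\ne u'$, say that $(u,y)$ *clashes with* $(u',y')$ if, in some step,

- $Z(u,y)$ meets $Z(u',y')$, or
- $\mathrm{Rd}\big(a,B\cup Y(u,y)\cup Y(u',y')\big)$ meets $Y(u',y')$ for some $a\in Z(u,y)$.

This relation is also determined by the frame and transcript. Call $\sigma$ *clean* if no $(u,\sigma(u))$ clashes with any $(u',\sigma(u'))$.

A subset of $\Omega$ is *additive* if it is defined by an equation $\sum_{u\in F}\phi(u,\sigma(u))=z$ between integer vectors of any dimension. It is *pairwise* if it is defined by forbidding some pairs of assignments $\sigma(u)=y$, $\sigma(u')=y'$ with $u\ne u'$.

**Lemma A.4.** *Fix a frame.*

*(a) The permutations with a given transcript form an additive set.*

*(b) If $\sigma$ is clean, its true configuration is at every time the disjoint union of $B$ and the sets $Y_u$.*

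*(c) Suppose $\pi\in\Omega$ is cyclic, $F$ is isolated for $\pi$, and $\mathcal H=\mathcal H(\pi)$. Then $\pi$ is clean, and $B$ is always its set of unowned items.*

*(d) The permutations in (c) of a given scale $D$ have at most $n^{n/(tD)}$ transcripts.*

*Proof.* (a) Once the earlier records are fixed, a record is a sum over $u$ of vectors determined by $(u,\sigma(u))$. For a given transcript, impose these equations for all steps. By induction on the step, their solutions are exactly the permutations with that transcript.

(b) The claim holds initially. Suppose it holds for the configuration $X$ before a step. Let $X_0$ be $B$ or some $B\cup Y_u$, and let $a\in X_0$. Both kinds of step have the following property: if $\mathrm{Rd}(a,X_0\cup Y_{u'})$ misses $Y_{u'}$ for every remaining $u'$, then $\mathrm{Rd}(a,X)=\mathrm{Rd}(a,X_0)$.

For $a\in Z_u$, cleanness lets us apply this with $X_0=B\cup Y_u$. For unmarked $a\in B$ with $\tau_a=0$, it applies with $X_0=B$. For marked $a\in B$, the true sum splits over $B$ and the sets $Y_u$. The sets $Z_u$ are disjoint, so these cases partition $X$. In each case the split run produces the true successor.

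(c) We show inductively that $B$ consists of the unowned items, that $Y_u$ consists of those owned by $u$, and that no clash has occurred. This holds initially. For the next step, it suffices to check two statements for each item $a$:

- $a\in Z_u$ exactly when $u$ owns the successor of $a$;
- in that case, $\mathrm{Rd}(a,X)\subseteq B\cup Y_u$.

They exclude both kinds of clash, and the argument for (b) then identifies the new sets.

Consider a summation step. A heavy item is unowned and marked, so it lies in no $Z_u$. A medium item and everything it reads are unowned, so it too lies in no $Z_u$. Both have unowned successors. A light item and the items it reads have at most one owner between them, by the first kind of link. Both statements follow because $\mathrm{Rd}(a,X')=X'\cap S_a$ for every $X'$.

Consider a selection step in which $a$ reads $b$. Then $a$ also reads $b$ in every subset of $X$ containing both. If both are unowned, $a$ lies in no $Z_u$. If $u$ owns $a$, then $b\in B\cup Y_u$, and $a$ lies only in $Z_u$.

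Finally, suppose $a$ is unowned and $u$ owns $b$. Then $a\in Z_u$. The item $b'$ in the second kind of link is unowned, since an owner would be linked to $u$. For $u'\ne u$, no item of $B\cup Y_{u'}$ has $u$ in its set $J$. Hence $a$ reads $b'\in B$ there, and $a\notin Z_{u'}$.

(d) By (c), there are at most $KN\le C^2n$ unmarked entries, each equal to 0 or 1. There are at most $Cn/R$ marked entries, each with at most $2Nn^C+1\le n^{2C}$ values. Earlier records determine which entries are present. By (2), the logarithm of the number of transcripts is at most
$$C^2n+2C^2\frac nR\log n\ \le\ 3C^2\frac nR\log n\ \le\ \frac{n}{tD}\log n.\qquad\square$$

Both applications will have $f=|F|\ge n/(4D)$. Then $f\ge\sqrt n$, and the bound in (d) is at most
$$f^{8f/t}\le f^{f/10}.\tag{5}$$

### A.5 Additive and pairwise constraints and the sign

**Fact A.5** (Buhrman et al., 1999). *For $2^{-f}\le\varepsilon\le1/3$, some real multilinear polynomial of degree $O(\sqrt{f\log(1/\varepsilon)})$ approximates the AND of $f$ bits within $\varepsilon$ on $\{0,1\}^f$.*

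Thus for every $0<\gamma\le1/4$ there is $\beta>0$ such that, for large $f$, degree at most $\gamma f$ suffices for error $2^{-\beta f}$. By Möbius inversion, the coefficient of a monomial of degree $j$ is at most $2^{j+1}$ in absolute value. The absolute coefficients therefore sum to at most $2\cdot2^{(\gamma+h(\gamma))f}$, where $h$ is binary entropy.

**Lemma A.6.** *There is an absolute $\eta>0$ such that the following holds for all large $f=|F|$. Let $P\subseteq\Omega$ be additive and $Q\subseteq\Omega$ pairwise. If all permutations in $P\cap Q$ have the same sign, then, under the uniform distribution on $\Omega$,*
$$\Pr[P\cap Q]\le2^{-\eta f}\Pr[P]+f^{-f/5}.$$

*Proof.* **Approximating $Q$.** Let $p_1$ approximate AND with degree at most $f/4$ and error $2^{-\beta_1f}$. Choose $0<\gamma\le1/4$ with $\gamma+h(\gamma)\le\beta_1/2$. Let $\sum_Sc_S\prod_{u\in S}x_u$ approximate AND with degree at most $\gamma f$ and error $2^{-\beta_2f}$.

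Let $x_u(\sigma)$ indicate that $u$ takes part in no forbidden pair of $\sigma$. Then $\mathbf 1_Q$ is the AND of the $x_u$. For $w\in F$, let $e_{S,w}(\sigma)$ indicate that $w$ forms no forbidden pair with a member of $S\setminus\{w\}$. It depends only on the values on $S\cup\{w\}$, and
$$\prod_{u\in S}x_u=\prod_{w\in F}e_{S,w}.$$
Define $p=\sum_Sc_S\,p_1\big((e_{S,w})_{w\in F}\big)$. For a suitable absolute $\eta>0$ and large $f$,
$$|p-\mathbf 1_Q|\le2^{-\beta_2f}+2\cdot2^{-\beta_1f/2}\le2^{-\eta f}.$$
Expanding $p_1$ writes $p$ as a linear combination of 0/1-valued functions, each depending on at most $f/2$ values of $\sigma$. The absolute coefficients sum to $2^{O(f)}$.

**Bounding one term.** Let $\chi$ be one of these functions. Condition on $\lfloor f/2\rfloor$ values that determine it. The remaining $j=\lceil f/2\rceil$ values form a uniform bijection between two fixed sets.

Let $P$ be defined by $\sum_u\phi(u,\sigma(u))=z$. Let $\zeta$ be a vector of independent uniform points on the complex unit circle, and write $\zeta^z=\prod_i\zeta_i^{z_i}$. Then
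$$\mathbf 1_P(\sigma)=\mathbb E_\zeta\Big[\zeta^{-z}\prod_{u\in F}\zeta^{\phi(u,\sigma(u))}\Big].$$
For fixed $\zeta$, the conditional expectation of $\operatorname{sgn}(\sigma)$ times the bracket has modulus $|\det M|/j!$. Here $M$ is the $j\times j$ matrix with entries $\zeta^{\phi(u,y)}$. These have modulus one, so Hadamard's inequality gives $|\det M|\le j^{j/2}$. Therefore
$$\big|\mathbb E[\operatorname{sgn}\cdot\mathbf 1_P\cdot\chi]\big|\le j^{j/2}/j!\le2^{O(f)}f^{-f/4}.$$

**Conclusion.** Since the sign is constant on $P\cap Q$,
$$\Pr[P\cap Q]=\big|\mathbb E[\operatorname{sgn}\cdot\mathbf 1_P\mathbf 1_Q]\big|\le2^{-\eta f}\Pr[P]+2^{O(f)}f^{-f/4}.$$
The last term is at most $f^{-f/5}$ for large $f$. □

### A.6 The lower bound for MSO properties

*Proof of Theorem 4.2.* Suppose the final item at a designated position determines whether the input is cyclic.

**Choosing a frame.** Cyclic permutations have density $1/n$, and there are at most $\log n$ scales. So some scale $D$ is shared by a set of cyclic permutations of density at least $n^{-2}$. Put $m=\lfloor n/D\rfloor$.

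For such a $\pi$, call an index *exceptional* if it is bad or lies in the set $J$ of the output item. By (3), there are at most $6n/t$ exceptional indices. Let $U$ be a uniform $m$-subset of $[n]$. By (4), the expected number of exceptional indices and linked pairs in $U$ is at most
$$6m/t+nT^3(m/n)^2\le7m/t.$$
With probability at least $1/2$, deleting at most $14m/t$ indices from $U$ leaves an isolated set $F$ for which the output item is unowned. Fix a $U$ that works for at least half of our permutations.

There are at most $2^{h(14/t)m}$ possibilities for $F$. The set $\mathcal H(\pi)$ has at most $Cn/R$ elements out of at most $C^2n$, so it has at most $(eCR)^{Cn/R}\le2^{m/t}$ possibilities. Fix the most frequent pair $(F,\mathcal H)$. Its size $f=|F|$ satisfies $f\ge m/2\ge n/(4D)$.

By averaging over restrictions to $[n]\setminus F$, we can fix $\rho$ so that the remaining permutations form a set $\mathcal G\subseteq\Omega$ with
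$$\Pr_\Omega[\mathcal G]\ \ge\ \frac{2^{-(h(14/t)+1/t)m}}{2n^2}\ \ge\ 2^{-\eta f/2}.\tag{6}$$
The last inequality holds because $C$ is large and $f\ge\sqrt n$.

**Covering $\mathcal G$.** By Lemma A.4 and (5), the members of $\mathcal G$ are clean and have at most $f^{f/10}$ transcripts. For each such transcript $\tau$, let $P_\tau$ be its additive set, and let $Q_\tau$ be the pairwise set that forbids its clashes. The sets $P_\tau$ are disjoint, and the sets $P_\tau\cap Q_\tau$ cover $\mathcal G$.

The final set $B$ determined by $\tau$ contains an accepting output item, by Lemma A.4(c). Every $\sigma\in P_\tau\cap Q_\tau$ is clean, so by Lemma A.4(b) it produces that same item. Hence $\sigma$ is cyclic and has sign $(-1)^{n-1}$. Summing Lemma A.6 over $\tau$ gives
$$\Pr_\Omega[\mathcal G]\le2^{-\eta f}+f^{f/10}f^{-f/5},$$
which contradicts (6). □

*Proof of Corollary 5.1.* The graph $G_\pi$ is Hamiltonian exactly when $\pi$ is cyclic.

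Delete the edge $\{n+1,2n+1\}$. The result is a path if $\pi$ is cyclic, and it has a $K_3$ minor otherwise.

Now add two adjacent vertices $3n+1$ and $3n+2$, each joined to all others. The treewidth is at most four. The graph is planar if $\pi$ is cyclic, and it has a $K_5$ minor otherwise.

In all three families, each input position depends on at most one fixed entry of $\pi$. So Lemma A.2 and the preceding proof apply unchanged. □

### A.7 The lower bound for tree decompositions

Suppose the machine outputs the decompositions in Theorem 4.3, with $k<C$. Fix a cyclic $\pi$ of scale $D$, and put $\Delta=\lceil n^{1/3}\rceil$. Replace $u$, $n+u$ and $2n+u$ by $u$ in every bag. This contraction gives a decomposition of the cycle of $\pi$ on the same tree.

Divide the path $1,\pi(1),\dots,\pi^{n-1}(1)$ into *blocks*, each consisting of $4\Delta$ consecutive *windows* of $D$ vertices. Discard the remainder, which has fewer than $4\Delta D$ vertices. For a window $W$, let $W^-$ be the part of its block up to and including the first vertex of $W$. Let $W^+$ be the part from the last vertex of $W$ onward. Call $W$ *bridged* if one bag meets all of $W^-$, $W$ and $W^+$.

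**Lemma A.7.** *At least $n/(2D)$ windows are bridged.*

*Proof.* For a subpath $I$, the nodes whose bags meet $I$ form a subtree $\mathcal T(I)$. Pairwise intersecting subtrees have a common node, by the Helly property. Thus $\mathcal T(W^-)$ and $\mathcal T(W^+)$ are disjoint whenever $W$ is not bridged.

Fix a block. Choose a tree path $\Pi$ from a bag containing its first vertex to a bag containing its last. This path has at most $\Delta+1$ nodes. The subtree $\mathcal T(W^-)$ meets $\Pi$ in a nonempty prefix, with $\lambda(W)$ nodes, and $\mathcal T(W^+)$ meets it in a nonempty suffix.

If $W$ is not bridged, the prefix and suffix are disjoint, so $\lambda(W)\le\Delta$. For any later window $V$ of the block, the subtrees $\Pi$, $\mathcal T(W^+)$ and $\mathcal T(V^-)$ intersect pairwise. The prefix of $V$ therefore meets the suffix of $W$, and $\lambda(V)>\lambda(W)$.

So each block has at most $\Delta$ unbridged windows. At least $\frac34(n/D-4\Delta)\ge n/(2D)$ windows are bridged. □

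*Proof of Theorem 4.3.* **Choosing the cuts.** For each bridged window, choose a final item that specifies a bridging bag. Call an index *exceptional* if it is bad or lies in the set $J$ of a chosen item. There are at most $5n/t+Tn/D\le6n/t$ such indices.

From each bridged window, independently choose a uniform vertex other than the last. The expected number of exceptional indices and linked pairs among these vertices is at most
$$\frac{6n}{t(D-1)}+\frac{nT^3}{(D-1)^2}\le\frac{n}{4D}.$$
After deletions, we obtain an isolated set $F$ of size $f\ge n/(4D)$. Its elements lie in distinct bridged windows, and all chosen items are unowned.

Delete the arcs $u\to\pi(u)$ for $u\in F$. The cycle falls into $f$ directed *segments*, which are determined by the restriction $\rho$ of $\pi$ to $[n]\setminus F$.

Consider a deleted arc in a window $W$. The bridging bag contains a vertex of $W$, whose segment is incident with that arc. It also contains a vertex of the same block on the other side of the arc. Select this pair. Its two segments are distinct and at most $4\Delta$ apart in cyclic order, because a block contains at most $4\Delta<f$ deleted arcs.

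Each segment is incident with two deleted arcs. The selected pairs therefore form a graph on the segments with at least $f/2$ non-isolated vertices. A spanning forest of this graph has at least $f/4$ edges.

**Counting.** We describe $\pi$ in four parts.

1. Give $D$, $F$, $\mathcal H(\pi)$ and, for each position, the selected pairs as pairs of ranks within its bag. There are at most $(\log n)\,2^{n+C^2n+C^3n}\le2^{2tn}$ possibilities.
2. Give $\rho$. There are $n!/f!$ possibilities.
3. Give the transcript. By (5), there are at most $f^{f/10}$ possibilities. By Lemma A.4(c), we now know all unowned final items, and hence the graph on the segments.
4. Give the cyclic order by numbering the segments modulo $f$. In a spanning forest, each root has at most $f$ choices, and each other segment has at most $8\Delta$ given its parent. Since $8\Delta\le f^{2/5}$ by (2), there are at most $f^f(8\Delta/f)^{f/4}\le f^{f-3f/20}$ possibilities.

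These data determine $\pi$. We have $f^f/f!\le4^n$. By (2), we also have
$$f\log f\ \ge\ \frac{n\log n}{8D}\ \ge\ \frac{nD}{8}\ \ge\ \frac{nt^4}{8}.$$
So each choice in part 1 accounts for at most $n!\,4^nf^{-f/20}\le n!\,4^n2^{-nt^4/160}$ permutations. Counting all cyclic permutations gives
$$(n-1)!\ \le\ n!\cdot2^{(2t+2-t^4/160)\,n},$$
which is false for large $t$. □
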